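# Sharp Convergence Thresholds for Traffic Prediction by Matrix Completion with a Periodic Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the kernelized block coordinate descent algorithm of Li, Yang and Jabari converges. Their analysis presupposes a feature map, but the periodic kernel they prescribe need not have one. We obtain three results. First, for a period of $P$ steps, the kernel is positive semidefinite on all data when its periodic weight is at least $\pi/P$. For large $P$ this property is lost at $\pi/P-(\sigma\log P+O(1))/P^2$, where $\sigma=1$ for even $P$ and $\sigma=3$ for odd $P$. Second, a feature map is unnecessary. With ridge parameter $\nu$, the algorithm converges for all labels, ranks and initializations whenever every eigenvalue of the kernel matrix exceeds $-\nu^2$. Third, this constant is optimal. If the eigenvalues below $-\nu^2$ outnumber the sensors and the rank parameter is large enough, then for almost every initialization the factors do not converge to a fixed point. We also construct examples in which the forecasts oscillate forever, or the factors follow an exactly solvable chaotic map.

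**Keywords:** Traffic prediction, matrix completion, block coordinate descent, indefinite kernels, periodic kernels, chaos.

## 1. Introduction

Detector data from signalized intersections carry the rhythm of the signal cycle, and a short-term predictor should exploit it. Li, Yang and Jabari [1] do so within the transductive matrix completion framework of Goldberg et al. [2]. They stack sensor labels above kernel features, leave the future labels blank, and fit a low-rank factorization by block coordinate descent (BCD). Their kernel, taken from [3], multiplies a Gaussian in the recent sensor states by a Gaussian in the distance between phases of the cycle. They state that the iterates converge and that the objective approaches its limit at rate $O(1/k)$.

Their analysis treats the kernel matrix as a Gram matrix of feature vectors. The general convergence results for this kind of alternating minimization [4, 5] likewise need actual features, so that each half-step minimizes a convex function. The algorithm, however, uses only kernel values, and it can be run whether or not features exist. If the kernel matrix is indefinite, one half-step jumps to a saddle point of an unbounded quadratic, and the usual descent argument fails. Learning with indefinite kernels has been studied through saddle points in Kreĭn spaces [6], but we know of no convergence theory for this iteration in that setting.

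The issue arises for the kernel of [1] itself, because Gaussians of geodesic distances are generally not positive definite [7]. Da Costa, Mostajeran and Ortega [8] proved that on the circle every bandwidth gives an indefinite matrix on suitably many equally spaced points. In the other direction, Graham et al. [9] gave sufficient conditions for positivity of circulant covariance matrices. For the Gaussian, these require a weight of order at least $1/P$ on $P$ points. We use the circulant reduction common to these works and the comparison in [9] between a Poisson sum and a truncation error. To our knowledge, matching upper and lower bounds were not known.

We make three contributions.

1. We locate the loss of positive semidefiniteness to within $O(P^{-2})$, including a second-order term that depends on the parity of $P$ (Theorem 3.1).
2. We extend the convergence guarantee to all symmetric kernel matrices with $\lambda_{\min}>-\nu^2$, where $\nu$ is the ridge constant in the updates (Theorem 4.1).
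3. We show that no smaller constant works. For large rank parameters and sufficiently many eigenvalues below $-\nu^2$, almost no run converges to a fixed point (Theorem 4.2). The constant is also optimal for convergence of the forecasts alone (Theorem 5.1).

Together these give an exact criterion: BCD converges on all data, for all ranks and initializations, if and only if one $P\times P$ circulant is positive semidefinite (Corollary 1).

Sec. 2 sets up the iteration, Sec. 3 treats the kernel, and Sec. 4 proves the convergence and non-convergence theorems. Sec. 5 gives examples and Sec. 6 concludes.

## 2. Prediction with an Indefinite Kernel: Problem Formulation

### 2.1 Notation and Preliminaries

Let $\mathbf x(t)\in\{0,1\}^n$ be the states of $n$ sensors. The input at time $t$ is the window $\mathsf B\mathbf x(t)$ of the last $L$ states, and the label is $\mathbf x(t+H)$. There are $T_1$ training times followed by $T_2$ test times, and $T=T_1+T_2$. The training labels form the matrix $Y\in\mathbb R^{n\times T_1}$.

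Subscripts 1 and 2 denote the training and test rows of a matrix or vector. The norm $\|\cdot\|$ is Euclidean or Frobenius.

The kernel matrix of [1] is

$$K_{st}=\exp\big(-\gamma\|\mathsf B\mathbf x(s)-\mathsf B\mathbf x(t)\|^2-\gamma_{\rm p}\,d_P(s,t)^2\big),\tag{1}$$

where $\gamma,\gamma_{\rm p}>0$ and $d_P(s,t)=\min_{j\in\mathbb Z}|s-t-jP|$. Its periodic part is the $P\times P$ circulant

$$C_{ij}=\exp\big(-\gamma_{\rm p}\,d_P(i,j)^2\big).$$

If $C\succeq0$, the Schur product theorem gives $K\succeq0$ for all data. Conversely, $C$ is a principal submatrix of $K$ as soon as one window occurs at every phase.

### 2.2 The Block Coordinate Descent Map

Let $r$ be the rank parameter. One iteration of Algorithm 1 in [1] takes $V\in\mathbb R^{T\times r}$, forms

$$U=YV_1(V_1^\top V_1+\nu I)^{-1},\qquad W=V(V^\top V+\nu I)^{-1},\qquad N=W^\top KW+\nu I,\tag{2}$$

and returns $V'=\mathcal T(V)$, where

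$$V_1'=\big(Y^\top U+(KW)_1\big)(N+U^\top U)^{-1},\qquad V_2'=(KW)_2N^{-1}.\tag{3}$$

The forecast is $UV_2'^{\top}$. The constant $\nu>0$ equals $2\mu$ in the notation of [1]. These formulas make sense for any symmetric $K$ and any real $Y$.

Call $V$ *regular* if both inverses in (3) exist. A run $V^{[k]}=\mathcal T^k(V^{[0]})$ *converges* if its iterates are regular and tend to a regular point, which is then a fixed point. Otherwise the run breaks down, has no limit, or computes inverses that blow up. Since $W^\top W\preceq I/(4\nu)$, every point is regular when $\lambda_{\min}(K)>-4\nu^2$, and convergence then has its ordinary meaning.

Define

$$F(U,W,V)=\|Y-UV_1^\top\|^2+\operatorname{tr}\big[(I-WV^\top)^\top K(I-WV^\top)\big]+\nu\big(\|U\|^2+\operatorname{tr}(W^\top KW)+\|V\|^2\big).$$

When $K=\Phi^\top\Phi$, this is the objective of [1] with feature factor $\Phi W$ and penalty $\nu$. For any symmetric $K$, the pair $(U,W)$ in (2) is a stationary point of the quadratic $F(\cdot,\cdot,V)$. Likewise, $V'$ is a stationary point of the quadratic $F(U,W,\cdot)$. We write

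$$\Psi(V)=F\big(U(V),W(V),V\big).$$

This is a real analytic function on all of $\mathbb R^{T\times r}$.

Dividing $K$ by $\nu^2$, $Y$ by $\nu$ and $V$ by $\sqrt\nu$ reduces the iteration to the case $\nu=1$. We use this normalization in the analysis of the iteration.

## 3. Positive Definiteness of the Periodic Kernel

**Theorem 3.1 (Bandwidth Threshold).** *For every $P\ge2$, the matrix $C$ is positive definite when $\gamma_{\rm p}\ge\pi/P$. Moreover, let $\sigma=1$ for even $P$ and $\sigma=3$ for odd $P$, and put*

$$g_\pm=\frac\pi P-\frac{\sigma\log P\mp A}{P^2}.$$

*There is an absolute constant $A>0$ such that, for all sufficiently large $P$, the matrix $C$ is positive definite for $\gamma_{\rm p}\ge g_+$ and indefinite for $0<\gamma_{\rm p}\le g_-$.*

*Proof.* Write $g=\gamma_{\rm p}$, $h=P/2$ and $b_l=e^{-g(h+l)^2}$. With $\omega=2\pi m/P$, the eigenvalues of $C$ are

$$\lambda_m=\sum_{-h<j\le h}e^{-gj^2}\cos j\omega .$$

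By symmetry we may take $0\le m\le h$. Put $\eta=\pi-\omega$. Extending the sum to all integers and applying Poisson summation gives

$$\lambda_m=\Theta(\omega)-(-1)^mR(\omega),\tag{4}$$

where

$$\Theta(\omega)=\sqrt{\frac\pi g}\sum_{j\in\mathbb Z}e^{-(\omega-2\pi j)^2/(4g)},\qquad R(\omega)=\sum_{l\in h+\mathbb Z}b_{|l|}\cos l\omega .$$

Define

$$\varphi(g)=\tfrac12\log(\pi/g)+\frac{gP^2}4-\frac{\pi^2}{4g}.$$

This function is increasing, since $\varphi'(g)\ge(\pi P-1)/(2g)$, and $\varphi(\pi/P)=\frac12\log P$. The term $j=0$ of $\Theta$ gives

$$\Theta(\omega)\ge b_0\,e^{\varphi(g)}e^{\pi\eta/(4g)}.\tag{5}$$

Also, $b_{l+j}\le b_l\rho^j$ for $l,j\ge0$, where $\rho=e^{-gP}$.

If $g\ge\pi/P$, then $\rho\le e^{-\pi}$, so $|R|\le1.1\,b_0$. By (5), $\Theta\ge\sqrt P\,b_0$. This proves the first assertion.

Now suppose $1.55/P\le g\le\pi/P$, so that $\rho<0.213$. All implied constants below are absolute. For even $P$,

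$$|R-b_0|\le\frac{2\rho}{1-\rho}\,b_0\le0.55\,b_0 .$$

For odd $P$,

$$R=2\sum_{j\ge0}(-1)^jb_{j+1/2}\sin\frac{(2j+1)\eta}2 .$$

We have $|\sin((2j+1)x)|\le(2j+1)|\sin x|$ and $\sum_{j\ge1}(2j+1)\rho^j<0.96$. Hence $R$ lies between $0.04$ and $1.96$ times its first term. In both cases $R>0$, and

$$R\asymp b_0\quad(P\text{ even}),\qquad R\asymp\eta\,b_0\quad(P\text{ odd}).\tag{6}$$

Let $D(g)=P^{(\sigma-1)/2}e^{\varphi(g)}$. By (5), $\Theta\ge b_0e^{\varphi}\max\{1,P\eta/4\}$. Comparing with (6), all eigenvalues are positive when $D(g)$ exceeds a large constant.

Conversely, let $m$ be the largest even integer not exceeding $h$. Then $\eta\le4\pi/P$, and $\eta\ge\pi/P$ if $P$ is odd. Therefore

$$\Theta(\omega)=O\big(\sqrt{\pi/g}\;e^{-\omega^2/(4g)}\big)=O(b_0e^\varphi).$$

By (4) and (6), $\lambda_m<0$ when $D(g)$ is below a small constant.

For $t=O(\log P)$, a Taylor expansion gives

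$$\log D\Big(\frac\pi P-\frac t{P^2}\Big)=\frac{\sigma\log P-t}2+o(1).$$

Since $D$ is increasing, a large enough $A$ makes $C$ positive definite on $[g_+,\pi/P]$ and indefinite on $[1.55/P,g_-]$.

For large $P$, the last interval contains $[g_-/2,g_-]$. Every $g\in(0,g_-]$ has an integer multiple there. If $C$ were positive semidefinite at $g$, it would be so at that multiple by the Schur product theorem, a contradiction. ∎

## 4. Block Coordinate Descent with an Indefinite Kernel

### 4.1 Convergence Above the Threshold

With an indefinite kernel, updating $W$ can increase $F$. The first lemma limits the total effect of negative curvature over one iteration.

**Lemma 1 (Trace Inequality).** *Let $V,V'\in\mathbb R^{T\times r}$ be arbitrary. Put $\Delta=V'-V$, $S=V^\top V$ and $W=V(I+S)^{-1}$, and define $S'$ and $W'$ in the same way from $V'$. Then*

$$\operatorname{tr}(\Delta W^\top W\Delta^\top)+\operatorname{tr}\big[(W'-W)(I+S')(W'-W)^\top\big]\le\|\Delta\|^2 .$$

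*Proof.* Let $Q=(I+S)^{-1}$ and $Q'=(I+S')^{-1}$. The second trace equals

$$E=\operatorname{tr}\big[SQ^2(I+S')\big]-2\operatorname{tr}(QV^\top V')+r-\operatorname{tr}Q'.$$

This expression vanishes at $V'=V$. Subtracting its value there gives

$$E=\operatorname{tr}\big[SQ^2(S'-S)\big]-2\operatorname{tr}(QV^\top\Delta)+\operatorname{tr}Q-\operatorname{tr}Q'.$$

The function $S\mapsto\operatorname{tr}(I+S)^{-1}$ is convex on positive semidefinite matrices, so

$$\operatorname{tr}Q-\operatorname{tr}Q'\le\operatorname{tr}\big[Q^2(S'-S)\big].$$

Using $SQ^2+Q^2=Q$ and $S'-S=V^\top\Delta+\Delta^\top V+\Delta^\top\Delta$, we obtain $E\le\operatorname{tr}(\Delta Q\Delta^\top)$. Finally,

$$W^\top W+Q=(I+2S)Q^2\preceq I .\qquad∎$$

**Theorem 4.1 (Convergence Without a Feature Map).** *Let $K$ be symmetric with $K\succeq-\kappa\nu^2I$, where $0\le\kappa<1$. For all $Y$, $r$ and $V^{[0]}$,*

$$\Psi(V^{[k]})-\Psi(V^{[k+1]})\ge(1-\kappa)\,\nu\,\|V^{[k+1]}-V^{[k]}\|^2.\tag{7}$$

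*The run converges to a stationary point $\overline V$ of $\Psi$, and the forecasts converge. Moreover, $\Psi(V^{[k]})-\Psi(\overline V)=O(1/k)$, with a constant that may depend on the run.*

*Proof.* Take $\nu=1$. The matrices $U$ and $W$ are bounded uniformly in $V$, and $N\succeq\frac34I$. Thus all iterates are defined and bounded.

For any quadratic, convex or not, the change in value from a stationary point equals the quadratic part evaluated at the displacement. Let $V'=\mathcal T(V)$, and let $U',W'$ be given by (2) at $V'$. Applying this observation to the two half-steps gives

$$F(U,W,V)-F(U,W,V')=\|\Delta\|^2+\|U\Delta_1^\top\|^2+\operatorname{tr}(\Delta W^\top KW\Delta^\top)$$

and

$$\begin{aligned}F(U,W,V')-F(U',W',V')={}&\operatorname{tr}\big[(U'-U)(I+V_1'^\top V_1')(U'-U)^\top\big]\\&+\operatorname{tr}\big[K(W'-W)(I+S')(W'-W)^\top\big].\end{aligned}$$

The terms containing $U$ are nonnegative. By Lemma 1, the two terms containing $K$ sum to at least $-\kappa\|\Delta\|^2$. This proves (7).

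Because $(U,W)$ is stationary, $\nabla\Psi(V)=\partial_VF(U,W,V)$. By (3),

$$\nabla\Psi(V)=-2\begin{bmatrix}\Delta_1(N+U^\top U)\\ \Delta_2N\end{bmatrix}.$$

Hence $\|\nabla\Psi(V)\|\le c_1\|\Delta\|$ for a constant $c_1$.

We now use the following theorem of Absil, Mahony and Andrews [10]. Let $\Psi$ be real analytic, and let a bounded sequence satisfy

$$\Psi(V^{[k]})-\Psi(V^{[k+1]})\ge c\,\|\nabla\Psi(V^{[k]})\|\,\|V^{[k+1]}-V^{[k]}\|$$

for some $c>0$, with equal consecutive values only at equal consecutive points. Then the sequence converges. Both hypotheses follow from (7) and the gradient bound. The gradient bound also shows that the limit is stationary, and the forecasts converge by continuity.

Let $q_k=\Psi(V^{[k]})-\Psi(\overline V)$. The Łojasiewicz inequality at $\overline V$ gives $\|\nabla\Psi(V^{[k]})\|\ge c_2q_k^{\theta}$ for some $\theta<1$ and all large $k$. Thus $q_k-q_{k+1}\ge c_3q_k^2$ eventually. Either $q_k$ reaches zero, or $1/q_{k+1}\ge1/q_k+c_3$ for all large $k$. In both cases $q_k=O(1/k)$. ∎

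### 4.2 Failure of Convergence Below the Threshold

We first show that a fixed point cannot absorb a negative eigenvalue. If the fixed point has an unused factor direction, that eigenvalue appears in the derivative of the iteration.

**Lemma 2 (Spectrum at a Fixed Point).** *Let $\nu=1$ and let $V$ be a regular fixed point. Put*

$$\overline Y=[\,Y,\ UV_2^\top\,],\qquad G=K+\overline Y^\top\overline Y .$$

*Then the range of $V$ is spanned by eigenvectors of $G$ with eigenvalues greater than $1$. If $\operatorname{rank}V<r$, every negative eigenvalue of $G$ is an eigenvalue of $D\mathcal T(V)$.*

*Proof.* Let $S=V^\top V$. By (2),

$$\overline YV=U(I+V_1^\top V_1)+UV_2^\top V_2=U(I+S),$$

so $U=\overline YW$. Put $X=W^\top GW$, so that $N+U^\top U=I+X$. The two fixed-point equations (3) combine to give

$$GW=V(I+X).$$

Multiplying by $W^\top$ gives $(I+S)X=S(I+X)$, that is, $X=S$. Hence $GV=V(I+S)^2$, which proves the first assertion.

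Now take $z\ne0$ with $Vz=0$, and $x\ne0$ with $Gx=\lambda x$ and $\lambda<0$. Then

$$V^\top x=0,\qquad Wz=0,\qquad Uz=0,\qquad Nz=z .$$

Let a dot denote the derivative in the direction $xz^\top$. We have $\dot S=0$ and $\dot W=xz^\top$. Differentiating $U(I+V_1^\top V_1)=YV_1$ and using $V_1^\top x_1=-V_2^\top x_2$ gives

$$\dot U=(Yx_1-UV_1^\top x_1)z^\top=\overline Yxz^\top .$$

Put $q=U^\top\overline Yx$. Since $W^\top Gx=0$, we have $W^\top Kx=-q$. Therefore

$$\dot N=-(qz^\top+zq^\top),$$

and the derivative of $N+U^\top U$ is zero. Differentiating (3) now gives

$$\dot V_1'(I+S)=\big((Kx)_1+Y^\top\overline Yx\big)z^\top=(Gx)_1z^\top,$$

$$\dot V_2'N=\big((Kx)_2+V_2q\big)z^\top=(Gx)_2z^\top .$$

Both $I+S$ and $N$ are symmetric and fix $z$. Hence $\dot V'=\lambda xz^\top$. ∎

Avoidance of unstable fixed points is usually proved for maps with nonsingular derivative, as in [11]. Repeated windows can make $D\mathcal T$ singular everywhere, so that hypothesis is unavailable. The next lemma combines the standard cone argument with the fact that the generic rank of $D\mathcal T^k$ eventually stabilizes.

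**Lemma 3 (Avoidance of Unstable Fixed Points).** *For any symmetric $K$, the following set has Lebesgue measure zero: the initializations whose runs converge to a fixed point at which $D\mathcal T$ has an eigenvalue of modulus greater than $1$.*

*Proof.* The map $\mathcal T$ is rational, and $0$ is a regular fixed point. Hence each $\mathcal T^k$ is defined outside a proper algebraic set. Let $d_k$ be the maximum rank of $D\mathcal T^k$ on this domain. The maximum is attained outside a null set, because a nonzero rational function vanishes only on a null set.

By the chain rule $d_{k+1}\le d_k$, so there are $m$ and $d$ with $d_k=d$ for all $k\ge m$. Call $V$ *generic* if its whole run is defined and $\operatorname{rank}D\mathcal T^k(V)=d_k$ for every $k$. Almost every $V$ is generic.

Consider an unstable fixed point with derivative $J$. Split the space as $E^u\oplus E^c$ according to whether the eigenvalues of $J$ have modulus greater than $1$ or at most $1$. Choose norms in which $J$ expands $E^u$ by at least $\beta$ and has norm at most $\beta'$ on $E^c$, where $\beta>\beta'>1$. Let

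$$\mathcal C=\{v:|v^u|>|v^c|\}.$$

Every matrix close enough to $J$ maps the open cone $\mathcal C$ into itself and multiplies $|v^u|$ there by at least $\beta'$. Choose a ball $B$ of regular points around the fixed point, small enough that all averages of $D\mathcal T$ over segments in $B$ have this property. If two runs stay in $B$ forever, their difference cannot lie in $\mathcal C$, since it would then grow without bound.

Countably many such balls cover all unstable fixed points. It therefore suffices to prove that each set

$$\mathcal A=\{V:\mathcal T^k(V)\in B\text{ for all }k\ge j\}$$

is null. Suppose not, and choose a generic Lebesgue density point $V\in\mathcal A$. Write

$$D\mathcal T^{m+j}(V)=D\mathcal T^m(\mathcal T^jV)\,D\mathcal T^j(V).$$

The left side has rank $d$, and the first factor on the right has rank at most $d$. These two matrices therefore have the same range. That range meets $\mathcal C$, because the first factor maps $\mathcal C$ into itself.

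Choose $v$ with $D\mathcal T^{m+j}(V)v\in\mathcal C$. For all $v'$ near $v$ and all small $t>0$,

$$\mathcal T^{m+j}(V+tv')-\mathcal T^{m+j}(V)\in\mathcal C ,$$

so $V+tv'\notin\mathcal A$. These points fill a fixed positive fraction of every small ball around $V$, which contradicts the choice of a density point. ∎

**Theorem 4.2 (Almost Sure Non-Convergence).** *Let $K$ be symmetric, with $m_+$ eigenvalues greater than $\nu^2$. Suppose that*

$$r>\min\{T-1,\ n+m_+\}\tag{8}$$

*and that at least one of the following holds:*

*(a) $K$ has more than $\operatorname{rank}Y$ eigenvalues below $-\nu^2$;*

*(b) some vector $x$ satisfies $x_2=0$, $Yx_1=0$ and $x^\top Kx<-\nu^2\|x\|^2$.*

*Then the run fails to converge for almost every initialization.*

*Proof.* Take $\nu=1$ and let $V$ be any regular fixed point. The columns of $U$ lie in the range of $Y$, so $\operatorname{rank}\overline Y=\operatorname{rank}Y$. Under either hypothesis there is a vector $x\in\ker\overline Y$ with $x^\top Kx<-\|x\|^2$. Hence $G$ has an eigenvalue below $-1$.

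It follows that $G$ has at most $T-1$ eigenvalues above $1$. By Weyl's inequalities it also has at most $n+m_+$ of them. Lemma 2 and (8) give $\operatorname{rank}V<r$, and Lemma 2 then shows that $D\mathcal T(V)$ has an eigenvalue below $-1$. Every regular fixed point is thus unstable, and Lemma 3 applies. ∎

For $Y=0$, hypothesis (a) is exactly $\lambda_{\min}(K)<-\nu^2$, which complements Theorem 4.1.

For an indefinite $K$, condition (8) holds whenever $r\ge n+\operatorname{rank}K$. The formulation in [1] asks that $r$ be at least the rank of the joint matrix, and $n+\operatorname{rank}K$ is the natural upper bound for that rank. The experiments in [1] use smaller values of $r$.

### 4.3 The Criterion for the Periodic Kernel

**Corollary 1.** *Fix $n,L,H,P,\gamma,\gamma_{\rm p}$ and $\nu$, and use the kernel (1).*

*(i) If $C\succeq0$, in particular if $\gamma_{\rm p}\ge\pi/P$, then every run converges, for all data and all $r$.*

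*(ii) Suppose $C$ is indefinite, as it is for large $P$ when $\gamma_{\rm p}\le g_-$. Let the sensor states be independent Bernoulli variables with a common occupancy $p<1$. Then, with probability one, for all sufficiently large $T_1$ and all $r\ge n+\operatorname{rank}K$, almost every initialization fails to converge.*

*Proof.* Part (i) follows from Theorems 3.1 and 4.1.

For (ii), let $C\xi=\lambda\xi$ with $\lambda<0$, and choose an integer $M>\nu^2/|\lambda|$. Call a time *idle* if both its window and its label are zero. This event has positive probability, and such events are independent at sufficiently separated times. Almost surely, every phase therefore contains $M$ idle training times once $T_1$ is large.

Choose $M$ such times in each phase. Let $x$ equal $\xi_j$ at the chosen times of phase $j$, and zero elsewhere. Then $x_2=0$, $Yx_1=0$ and

$$x^\top Kx=M\lambda\|x\|^2<-\nu^2\|x\|^2 .$$

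Theorem 4.2(b) applies. ∎

Since $\operatorname{rank}K\le2^{nL}P$, the rank in (ii) can be fixed independently of $T$. Thus, when $C$ is indefinite, no fixed amount of regularization guarantees convergence for all training lengths.

## 5. Illustrative Examples

### 5.1 A Ninety-Second Cycle

The simulations in [1] use a 90-second cycle, 32 sensors and $\mu=0.01$. Accordingly, take $P=90$, $n=32$ and $\nu^2=4\times10^{-4}$. We choose $\gamma_{\rm p}=10^{-3}$, which is a bandwidth of about 22 seconds.

The sequence $b_l=e^{-0.001(45+l)^2}$, $l\ge0$, is convex. Summing by parts twice, as in Pólya's criterion, gives

$$R(\omega)=\sum_{l\ge0}(b_l-2b_{l+1}+b_{l+2})\frac{\sin^2((l+1)\omega/2)}{\sin^2(\omega/2)}\ \ge\ b_0-2b_1+b_2\ >\ 7.7\times10^{-4}.$$

For $4\le m\le86$, the Poisson sum satisfies

$$\Theta(2\pi m/90)<3\sqrt{1000\pi}\;e^{-19.4}<10^{-6}.$$

By (4), each of the 42 even indices in this range gives an eigenvalue of $C$ below $-7\times10^{-4}$, and hence below $-\nu^2$.

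Suppose the input windows are empty for one full cycle. Then $C$ is a principal submatrix of $K$, and interlacing gives 42 eigenvalues of $K$ below $-\nu^2$. Since $42>32$, Theorem 4.2(a) applies to every $r$ satisfying (8), whatever the labels, the remaining data and $\gamma$ may be. If all input windows are empty, then $\operatorname{rank}K\le90$ and $m_+\le48$, so every $r\ge81$ qualifies.

### 5.2 Oscillating Forecasts

Non-convergence of the factors need not affect the forecast. For example, a column of $V$ could change sign together with the matching column of $U$. The next result shows that the threshold cannot be lowered even if only the forecast is required to converge.

**Theorem 5.1 (Sharpness for Forecasts).** *Let $1<\kappa<4$. In each of the following settings there is an instance with $r=1$ and $\lambda_{\min}(K)=-\kappa\nu^2$ whose forecast changes sign at every iteration and has no limit.*

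*(a) For any $\nu$, with a symmetric $K$ and $n=T_1=T_2=1$, from every initialization with two nonzero entries.*

*(b) For a suitable $\nu$, with the kernel (1) and two binary sensors, from suitable initializations.*

*Proof.* Fix $1<\ell<\min\{\kappa,2\}$. We reduce both cases to the following system, in which $e_1,e_2\ge0$ and $e_1^2+e_2^2=1$:

$$u=\frac{\ell a}{1+a^2+c^2},\qquad w=\frac{e_1c+e_2b}{1+a^2+b^2+c^2},\qquad N=1-\kappa w^2,$$

$$a'=\frac{\ell u}{u^2+N},\qquad c'=-\frac{\kappa e_1w}{u^2+N},\qquad b'=-\frac{\kappa e_2w}{N}.\tag{9}$$

The forecast will be $ub'$ times a fixed nonzero matrix.

*Reduction for (a).* In normalized units take $K=\operatorname{diag}(0,-\kappa)$, $Y=\ell$ and $V=(a,b)^\top$. This gives (9) with $c=e_1=0$. By the symmetry $V\mapsto-V$, we may assume $a>0$.

*Reduction for (b).* Take $P=4$, $T_1=8$, $T_2=4M$ and $\nu=2/\ell$. Let all input windows be empty. Let the first sensor have label $1$ in the first training cycle and $0$ in the second, and give the second sensor the complementary labels. These data come from a single binary stream when $H\ge T$.

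With $q=e^{-\gamma_{\rm p}}$, the eigenvalues of $C$ are

$$1+2q+q^4,\qquad 1-q^4\ \text{(twice)},\qquad \lambda_2=1-2q+q^4.$$

The last is positive at $q=0.5$ and below $-0.19$ at $q=0.8$. For every large $M$ we can therefore choose $\gamma_{\rm p}$ so that

$$\lambda_{\min}(K)=(M+2)\lambda_2=-\kappa\nu^2 .$$

Let $\xi\in\mathbb R^T$ be the unit vector proportional to the difference of the two label rows, extended by zero. Let $\chi^{(1)}$ and $\chi^{(2)}$ be the unit vectors proportional to $(-1)^t$ on the training and test times, respectively. Put

$$e_1^2=\frac2{M+2},\qquad e=e_1\chi^{(1)}+e_2\chi^{(2)} .$$

In normalized units, $K$ acts as $-\kappa ee^\top$ on the span of $\xi,\chi^{(1)},\chi^{(2)}$. With $y=(1,-1)^\top/\sqrt2$, we also have

$$Y\xi_1=\ell y,\qquad Y^\top y=\ell\xi_1,\qquad Y\chi^{(1)}_1=0 .$$

Thus $V=a\xi+c\chi^{(1)}+b\chi^{(2)}$ evolves according to (9), with $U=uy$.

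*Analysis of (9).* By taking $M$ large in case (b), we may assume in both cases that

$$\kappa e_2^2>\ell,\qquad \bar c:=\frac{2\kappa e_1}{4-\kappa}<\sqrt{\ell^2-1}.$$

Start with $a>0$ and $p:=e_1c+e_2b\ne0$. Since $|w|\le\frac12$, we have $1-\kappa/4\le N\le1$. The orbit is therefore bounded, $a$ stays positive, and $|c|\le\bar c$ after the first step. From then on,

$$\frac{a'}a\ge\frac{\ell^2}{(1+a^2+\bar c^2)(1+\ell^2a^2)} .$$

The right side exceeds $1$ for small $a$ and is bounded away from zero along the orbit. Hence $a$ and $u$ stay bounded away from zero. Moreover,

$$\frac{p'}p=-\frac{\kappa}{1+a^2+b^2+c^2}\Big(\frac{e_1^2}{u^2+N}+\frac{e_2^2}N\Big)<0.\tag{10}$$

So $p$, $b'$ and the forecast alternate in sign. It remains to exclude $b\to0$.

If $b\to0$, then $w\to0$, $c\to0$, $p\to0$ and $N\to1$. Hence

$$a'=\phi(\phi(a))+o(1),\qquad \phi(t)=\frac{\ell t}{1+t^2}.$$

The function $\phi$ takes values in $[0,1)$ for $t\ge0$. It is increasing on $[0,1]$, fixes $a_*=\sqrt{\ell-1}$, and satisfies $a_*<\phi(t)<t$ for $a_*<t\le1$.

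The number $\bar a=\limsup a$ is less than $1$ and satisfies $\bar a\le\phi(\phi(\bar a))$, so $\bar a\le a_*$. By (10),

$$\liminf|p'/p|\ge\kappa e_2^2/\ell>1 .$$

This contradicts $p\to0$. ∎

### 5.3 Chaotic Iterates

Use the data of Theorem 5.1(b), now with $M$ and $\gamma_{\rm p}$ chosen so that $\lambda_{\min}(K)=-4\nu^2$. In normalized units the line $V=ve$ is invariant. On it $U=0$, and

$$v'=-\frac{4v(1+v^2)}{(1-v^2)^2}.$$

This is a classical Lattès map [12]. Indeed, $1/|v|$ transforms like the first coordinate of a point under doubling on the elliptic curve $y^2=x^3+x$. The consequences can be verified directly.

For $v>0$, let $f(v)=4v(1+v^2)/(1-v^2)^2$ and

$$\theta(v)=\int_0^v\frac{dt}{\sqrt{t(1+t^2)}}\bigg/\int_0^\infty\frac{dt}{\sqrt{t(1+t^2)}} .$$

The identities

$$f'(v)=\frac{4(1+6v^2+v^4)}{(1-v^2)^3},\qquad 1+f(v)^2=\frac{(1+6v^2+v^4)^2}{(1-v^2)^4}$$

give $f'(v)^2\,v(1+v^2)=4f(v)\big(1+f(v)^2\big)$. Hence $\theta(f(v))=2\theta(v)$ for $0<v<1$. Since $f(1/v)=f(v)$ and $\theta(1/v)=1-\theta(v)$, one BCD iteration acts on $\theta(|v|)$ as the tent map

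$$\theta\longmapsto1-|1-2\theta| .$$

The tent map is ergodic for Lebesgue measure. For almost every starting point on the line, the run is therefore defined forever and $|v^{[k]}|$ is dense in $(0,\infty)$. On this line,

$$\Psi(ve)=\Psi(0)+v^2+\frac{4v^2}{1+v^2},$$

so the objective values are dense in $[\Psi(0),\infty)$. In this example neither the objective nor $VV^\top$ converges, although the forecast is identically zero.

## 6. Conclusions

The convergence guarantee of [1] extends beyond kernels with feature maps, to all kernel matrices with $\lambda_{\min}>-\nu^2$. That constant cannot be lowered, either for the factors or for the forecasts. For the periodic kernel, convergence on all data is equivalent to $C\succeq0$, and this property is lost at a weight asymptotic to $\pi/P$.

Two safeguards follow. One can take $\gamma_{\rm p}\ge\pi/P$, or add enough to the diagonal of $K$ to lift its spectrum above $-\nu^2$. The value of $\gamma_{\rm p}$ is not reported in [1], so we make no claim about the experiments there.

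Three cases remain open. We have not treated the endpoint $\lambda_{\min}=-\nu^2$. The almost-everywhere result requires the rank condition (8). Finally, for the kernel (1) we have proved non-convergence of the forecasts only from special initializations, whereas our result for the factors holds for almost all of them.
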